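# The Genie-Aided Bound Is Within a Factor of Four for Non-Linear Computation Broadcast with Independent Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** In non-linear function computation broadcast (NFCB), one message must enable each of $K$ users to compute its own function of the sender's datasets, using its side information. This work asks by what factor the genie-aided converse can underestimate the optimal rate. When the users' side information is mutually independent, we show that the worst-case factor, over all finite alphabets and all demands, is exactly $4-2/\lceil K/2\rceil$ for every $K\ge2$. The upper bound already holds for Körner's entropy of the single-letter broadcast graph, and it extends to dependent side information with an additive total-correlation term. The factor is approached, over growing fields, by quadratic demands of uniform datasets with one dataset per user. If the side information is only pairwise independent, the worst-case factor is $K$. Finally, for every NFCB instance, we prove that the regularized clique entropy of the operational block broadcast graph equals the genie-aided bound. This gives the single-letter formula sought by Malak, Kumar, and Deylam Salehi.

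**Index Terms.** Computation broadcast, genie-aided converse, approximate capacity, graph entropy, clique entropy.

## I. Introduction

A server in a caching or distributed computing system often addresses many users at once. Each user holds some data and needs a function of the rest. Computation broadcast [3] is the problem of meeting all these requests with the shortest common message.

The standard converse orders the users and lets a genie give each one the side information and demands of its predecessors. The result is an explicit sum of conditional entropies. Serving the users separately costs at most $K$ times this sum. To our knowledge, no better factor was known for arbitrary demands and general $K$, even when user $i$ holds only $X_i$ and the datasets are independent. We ask whether, in this setting, the factor has to grow with the number of users at all.

### A. The Genie-Aided Bound and Known Instances

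*1) Index Coding.* Here the genie-aided bound is the maximum acyclic induced subgraph bound [4]. The optimal rate can exceed it by a factor polynomial in $K$ [5]. Ong, Ho, and Lim [6] solved the single-uniprior case, where each user knows one message and no two users know the same one. Independent side information is the natural extension of that case to function demands.

*2) Linear Computation Broadcast.* Sun and Jafar [3] proved that the bound is tight for two users. Yao and Jafar solved the three-user problem, where it is no longer tight [7]. They also bounded the generic capacity of symmetric instances within a factor of two [8].

The closest result to ours is linear-algebraic. Karam [9, Sec. 4] showed that the least rank obtainable by changing the diagonal of a matrix is within a constant factor of the largest rank of a submatrix with disjoint row and column sets. This gives a constant gap for scalar linear demands of uniform data when user $i$ holds $X_i$. The argument relies on linearity.

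*3) Non-Linear Demands.* Ravi and Dey [10] solved several two-user problems with complementary side information. Sun and Jafar [3] showed that the genie-aided bound can be loose for two users, and that instances with identical entropies can have different optimal rates.

Malak, Kumar, and Deylam Salehi [1], [2] introduced the $K$-user broadcast graph. They bounded the additive gap to the genie-aided bound for binary models with $K=3$ and $K=4$. They also derived a multi-letter clique-entropy converse and left its single-letter characterization open [1, Sec. IV].

### B. Contributions

Define
$$c_K\triangleq4-\frac{2}{\lceil K/2\rceil}=\frac{K(K-1)}{\lfloor K^2/4\rfloor}.$$
Thus $c_2=2$, $c_3=c_4=3$, $c_5=c_6=10/3$, and $c_K<4$ for all $K$.

- For mutually independent side information and arbitrary demands, the optimal rate is at most $c_K$ times the genie-aided bound. For dependent side information, the same holds up to an additive total-correlation term (Theorem 1).
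- For every instance, the regularized clique-entropy converse of [1] equals the genie-aided bound (Theorem 2).
- For every $K\ge2$, the factor $c_K$ cannot be lowered if the field size is unrestricted. The lower bound applies to all codes, of every blocklength (Theorem 3).
- Under pairwise independence alone, the worst-case factor is $K$ (Theorem 4).

### C. Organization

Section II gives the model. Section III proves the achievability bound, and Section IV develops the converses. Section V determines the worst-case gaps. Section VI contains examples, and Section VII concludes.

**Notation.** We write $[K]=\{1,\dots,K\}$, $[0]=\emptyset$, $(a)^+=\max\{a,0\}$, and $Y_A=(Y_i)_{i\in A}$. Logarithms and entropies use one fixed base. All random variables have finite alphabets. Conditional laws given null events are fixed arbitrarily. The binary entropy function, in bits, is $h(\cdot)$.

## II. System Model

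We use the model of [1]. The sender observes $n$ i.i.d. copies of $X=(X_1,\dots,X_N)\in\mathbb F_q^N$, whose law is $P$. There are $K\ge2$ users. User $i$ has side information $S_i=(X_j)_{j\in\mathcal A_i}$ and demands $f_i=f_i(X)\in\mathbb F_q$. Since $q$ and $P$ are arbitrary, this covers all finite alphabets. Put
$$Z_i\triangleq(S_i,f_i),$$
and let $s_i(x)$ and $z_i(x)$ be the values of $S_i$ and $Z_i$ when $X=x$.

The sender broadcasts a function $M_n$ of $X^n$, and user $i$ estimates $f_i^n$ from $(M_n,S_i^n)$. The optimal rate $R^*$ is the infimum of $\limsup_n\frac1nH(M_n)$ over code sequences for which the probability that some user errs tends to zero.

Dependence in the side information is measured by the total correlation
$$\mathrm{TC}\triangleq\sum_{i=1}^KH(S_i)-H(S_{[K]}).$$
It vanishes exactly when $S_1,\dots,S_K$ are mutually independent. This condition places no restriction on datasets that no user holds.

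**Definition 1 (Broadcast graph [1]).** The vertices of $G_{\rm B}$ are the points in the support of $P$. Two vertices $x,\tilde x$ are adjacent if $s_i(x)=s_i(\tilde x)$ and $f_i(x)\ne f_i(\tilde x)$ for some $i$. The operational block graph $G_{\rm B}^{(n)}$ is the broadcast graph of $(X^n,\{S_i^n\},\{f_i^n\})$.

**Definition 2 (Graph entropy [11] and clique entropy [12]).** For a random vertex $X$ of a graph $G$,
$$H_\kappa(G,X)\triangleq\min_WI(X;W),\qquad H_\omega(G,X)\triangleq\max_{W'}H(X\mid W').$$
Here $W$ ranges over random independent sets containing $X$, and $W'$ over random cliques containing $X$. We abbreviate $H_\kappa=H_\kappa(G_{\rm B},X)$.

**Definition 3 (Genie-aided bound [1], [3]).** For a permutation $\pi$ of $[K]$, let
$$R_\pi\triangleq\sum_{k=1}^KH\big(f_{\pi(k)}\mid S_{\pi(k)},Z_{\pi([k-1])}\big).$$
The genie-aided bound is $R_{\rm G}\triangleq\max_\pi R_\pi$. Its averaged version is $\bar R_{\rm G}\triangleq\frac1{K!}\sum_\pi R_\pi$.

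By [1, Prop. 2 and Thm. 2], every instance satisfies
$$\bar R_{\rm G}\le R_{\rm G}\le R^*\le H_\kappa.\tag{1}$$
The last inequality is Körner's coding theorem applied to $G_{\rm B}$. The middle one follows from the chain rule and Fano's inequality:
$$H(M_n)\ge\sum_{k=1}^KI\big(M_n;f^n_{\pi(k)}\mid S^n_{\pi(k)},Z^n_{\pi([k-1])}\big)\ge nR_\pi-o(n).$$

## III. Achievability

This section bounds the right end of (1) in terms of its left end.

**Theorem 1.** *Let $m=\lceil K/2\rceil$. Every NFCB instance satisfies*
$$H_\kappa\le c_K\bar R_{\rm G}+\Big(1-\frac1m\Big)\mathrm{TC}.$$
*In particular, if $S_1,\dots,S_K$ are mutually independent, then*
$$R_{\rm G}\le R^*\le H_\kappa\le c_KR_{\rm G}.$$

The scheme imitates the genie. Revealing $Z_A$ to a group $B$ of users is too expensive, since it includes all of $S_A$. The sender instead reveals a simulated $Z_A$ that has the correct joint law with $Z_B$. This costs $I(Z_A;Z_B)$. For independent side information, that cost is at most $H(f_A\mid S_A)+H(f_B\mid S_B)$, however large the side information is. The sharp constant comes from the choice of group sizes.

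The simulation is the copy construction of Zhang and Yeung [14]. Conditioning on a random group of variables is also familiar from information-theoretic de Finetti arguments [15], [16]. We begin with a form of the functional representation lemma [13, App. B].

**Lemma 1.** *Let $C_j,D_j$, $j\in[J]$, be functions of a random variable $Y$. There are random maps $T_j$ such that $T_j(C_j)=D_j$ almost surely and*
$$I(Y;T_{[J]})\le\sum_{j=1}^JH(D_j\mid C_j).$$

*Proof of Lemma 1.* Given $Y$, set $T_j(C_j)=D_j$. Draw every other entry $T_j(c)$ independently from $P_{D_j|C_j}(\cdot\mid c)$. Let $Q$ be the law under which all entries are drawn in this second way. Then
$$I(Y;T_{[J]})\le\mathbb E\log\frac{P(T_{[J]}\mid Y)}{Q(T_{[J]})}=\sum_j\mathbb E\log\frac1{P_{D_j|C_j}(D_j\mid C_j)}.\qquad\blacksquare$$

For $B\subseteq[K]$, define the cost of serving $B$ as
$$\kappa(B)\triangleq\inf\{I(X;W):H(f_i\mid S_i,W)=0\text{ for all }i\in B\}.$$

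**Lemma 2 (Simulated genie).** *The following hold.*

1. $H_\kappa\le\kappa([K])$.
2. $\kappa(B\cup B')\le\kappa(B)+\kappa(B')$.
3. *For disjoint $A,B\subseteq[K]$,*
$$\kappa(B)\le I(Z_A;Z_B)+\sum_{i\in B}H(f_i\mid S_i,Z_A).\tag{2}$$

*Proof of Lemma 2.* If $W$ serves all users, the support of $P(\cdot\mid W)$ is an independent set of $G_{\rm B}$ that contains $X$. Data processing gives part 1.

For part 2, let $W$ serve $B$ and $W'$ serve $B'$, and draw them independently given $X$. The pair serves $B\cup B'$, and $I(X;W,W')\le I(X;W)+I(X;W')$.

For part 3, given $X$, draw $\tilde Z$ from $P_{Z_A|Z_B}(\cdot\mid Z_B)$. Then $(\tilde Z,Z_B)$ has the law of $(Z_A,Z_B)$, and $\tilde Z-Z_B-X$ is a Markov chain. Hence $I(X;\tilde Z)=I(Z_A;Z_B)$.

Apply Lemma 1 to $Y=(X,\tilde Z)$ with $C_i=(S_i,\tilde Z)$ and $D_i=f_i$ for $i\in B$. The variable $W=(\tilde Z,T_B)$ serves $B$, and
$$I(X;W)\le I(X;\tilde Z)+I(X,\tilde Z;T_B)\le I(Z_A;Z_B)+\sum_{i\in B}H(f_i\mid S_i,\tilde Z).$$
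The equality of laws lets us replace $\tilde Z$ by $Z_A$ in the last sum. $\blacksquare$

**Lemma 3 (Partition inequality).** *Let $A_1,\dots,A_\ell$ partition $[K]$, with empty parts allowed. Then*
$$(\ell-1)H_\kappa\le\sum_{j=1}^\ell\Big[2H(f_{A_j}\mid S_{A_j})+\sum_{i\notin A_j}H(f_i\mid S_i,Z_{A_j})\Big]+2\,\mathrm{TC}.$$

*Proof of Lemma 3.* For $j\in[\ell-1]$, let $B_j=A_1\cup\dots\cup A_j$. Lemma 2 gives $H_\kappa\le\kappa(B_j)+\kappa(B_j^c)$. Bound $\kappa(B_j)$ by (2) with $A=A_{j+1}$, bound $\kappa(B_j^c)$ by (2) with $A=A_j$, and sum over $j$.

Each term $H(f_i\mid S_i,Z_{A_j})$ with $i\notin A_j$ occurs exactly once. The mutual informations form two telescoping sums, and
$$\begin{aligned}
\sum_{j<\ell}I(Z_{A_{j+1}};Z_{B_j})=\sum_{j<\ell}I(Z_{A_j};Z_{B_j^c})
&=\sum_{j=1}^\ell H(Z_{A_j})-H(Z_{[K]})\\
&\overset{(a)}\le\sum_{j=1}^\ell H(f_{A_j}\mid S_{A_j})+\mathrm{TC},
\end{aligned}$$
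where $(a)$ uses $H(Z_{[K]})\ge H(S_{[K]})$ and $\sum_jH(S_{A_j})\le\sum_iH(S_i)$. $\blacksquare$

We next choose the part sizes. For $K=2m$ with $m\ge2$, define
$$\tau_k\triangleq\frac{K(K-1)}{(K-k)(K-k-1)},\qquad0\le k\le m,$$
and, for $0\le k\le m-1$,
$$r_k\triangleq\tau_{k+1}-\tau_k=\frac{2\tau_{k+1}}{K-k}=\frac{2K(K-1)}{(K-k)(K-k-1)(K-k-2)}.\tag{3}$$

We use the following coupling theorem of Pebody [17, Thm. 4]. Wang and Wang [18] proved its continuous analogue.

> Let $s\ge0$ be an integer, and let $\mu$ be a non-increasing probability mass function on $\{0,\dots,s\}$ with mean $s/3$. Then there are three random variables, each with law $\mu$, whose sum is always $s$.

**Lemma 4.** *Let $K=2m$ with $m\ge2$. There is a random list of at most five integers from $\{0,\dots,m-1\}$, always summing to $K$, in which the expected number of entries equal to $k$ is $r_k$.*

*Proof of Lemma 4.* For $m=2$, take the list $(0,1,1,1,1)$. Assume $m\ge3$.

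We have $\tau_0=1$ and $\tau_m=2(K-1)/(m-1)$. Telescoping gives
$$\sum_{k=0}^{m-1}(K-k)r_k=2\sum_{k=1}^m\tau_k=2K(K-1)\Big(\frac1{m-1}-\frac1{K-1}\Big)=K(\tau_m-2).$$
Together with (3), this yields
$$\sum_{k=0}^{m-1}r_k=\tau_m-1=3+\frac2{m-1},\qquad\sum_{k=0}^{m-1}kr_k=K.\tag{4}$$

Put
$$d=(m-1)(2m-3)(m+2),\qquad\beta=\frac{2m(m-1)}d,\qquad\gamma=\frac{3(m-2)}d,$$
so that $\beta+\gamma=1/(m-1)=r_0$. Include one zero in the list with probability $r_0$. Choose the positive entries in one of three ways.

- With probability $\beta$, use $(1,k_1,k_2,k_3)$, where $(k_1,k_2,k_3)$ is uniform among the triples in $[m-1]^3$ with sum $2m-1$.
- With probability $\gamma$, use $(1,1,m-1,m-1)$.
- With probability $1-r_0$, use a triple with sum $K$, constructed below.

In the first case, exactly $k$ of the $\binom m2$ triples have $k_1=k$. So $k_1,k_2,k_3$ contribute $3\beta k/\binom m2=12k/d$ to the expected count of $k$. Define
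$$\tilde r_k=r_k-\frac{12k}d-2\gamma\,\mathbf 1\{k=m-1\},\qquad k\in[m-1].$$
Since $r_1=2m(m+2)/d$, we get $\tilde r_1=\beta+2\gamma>0$. Hence the first two cases supply exactly the required number of ones. The third case must supply the counts $\tilde r_2,\dots,\tilde r_{m-1}$.

We claim that $\tilde r_k$ is non-decreasing. By (3), $r_{k+1}-r_k=3r_{k+1}/(K-k)$. For $1\le k\le m-3$, this difference is at least $3r_1/K=3(m+2)/d\ge12/d$. For $k=m-2$, it equals
$$\frac{12(2m-1)(2m-3)}{(m+1)d}\ge\frac{6m}d=\frac{12}d+2\gamma.$$
This proves the claim.

Subtracting the zero and the first two cases from (4) gives
$$\sum_{k=2}^{m-1}\tilde r_k=3(1-r_0),\qquad\sum_{k=2}^{m-1}k\tilde r_k=K(1-r_0).$$
Thus $\tilde r_k/(3(1-r_0))$ is a non-decreasing law on $\{2,\dots,m-1\}$ with mean $K/3$. The map $k\mapsto m-1-k$ turns it into a non-increasing law on $\{0,\dots,m-3\}$ with mean $(m-3)/3$. Applying Pebody's theorem and mapping back gives a triple with sum $3(m-1)-(m-3)=K$ and the required counts. $\blacksquare$

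*Proof of Theorem 1.* If $K$ is odd, add a user with no side information and a constant demand. This changes none of $m$, $H_\kappa$, $\bar R_{\rm G}$, and $\mathrm{TC}$. We may therefore assume $K=2m$.

Let $\psi_k$ be the average of $H(f_i\mid S_i,Z_A)$ over all pairs $(A,i)$ with $|A|=k$ and $i\notin A$. Let $\Psi_k=\psi_0+\dots+\psi_{k-1}$, so that $\bar R_{\rm G}=\Psi_K$. Lemma 2 with $A=\emptyset$ gives
$$H_\kappa\le K\psi_0\le K\bar R_{\rm G},\tag{5}$$
which settles $m=1$. Assume $m\ge2$.

For distinct users $i_1,\dots,i_k$ forming a set $A$, the chain rule gives
$$H(f_A\mid S_A)\le\sum_{t=1}^kH(f_{i_t}\mid S_{i_t},Z_{i_1},\dots,Z_{i_{t-1}}).\tag{6}$$
Hence the average of $H(f_A\mid S_A)$ over sets of size $k$ is at most $\Psi_k$. Averaging Lemma 3 over all partitions with given part sizes $k_1,\dots,k_\ell$ yields
$$(\ell-1)H_\kappa\le\sum_{j=1}^\ell\big[2\Psi_{k_j}+(K-k_j)\psi_{k_j}\big]+2\,\mathrm{TC}.\tag{7}$$

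Now take the expectation of (7) over the list in Lemma 4. By (4), $\mathbb E[\ell-1]=\tau_m-2=2m/(m-1)$. No $\psi_k$ with $k\ge m$ occurs. For $k<m$, (3) shows that the coefficient of $\psi_k$ is
$$2\sum_{j=k+1}^{m-1}r_j+(K-k)r_k=2(\tau_m-\tau_{k+1})+2\tau_{k+1}=\frac{4(2m-1)}{m-1}.$$
Dividing by $2m/(m-1)$, we obtain
$$H_\kappa\le\Big(4-\frac2m\Big)\Psi_m+\Big(1-\frac1m\Big)\mathrm{TC}.\tag{8}$$
The theorem follows because $\Psi_m\le\bar R_{\rm G}$. $\blacksquare$

With independent side information, even the cooperation bound $R_{\rm co}\triangleq\max_AH(f_A\mid S_A)$ is tight within a constant.

**Corollary 1.** *If $S_1,\dots,S_K$ are mutually independent, then $R_{\rm co}\le R^*\le4(1+\ln2)R_{\rm co}$.*

*Proof of Corollary 1.* The lower bound follows from (1) and (6). For the upper bound, assume $K=2m$ as before. For $i\notin A$,
$$H(f_i\mid S_i,Z_A)=H(f_{A\cup\{i\}}\mid S_{A\cup\{i\}})-H(f_A\mid S_A)+I(S_i;f_A\mid S_A).$$
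Independence gives $\sum_{i\notin A}I(S_i;f_A\mid S_A)\le I(S_{A^c};f_A\mid S_A)\le R_{\rm co}$, and these terms vanish for $A=\emptyset$. Averaging over $(A,i)$ and telescoping,
$$\Psi_m\le\Big(1+\sum_{k=1}^{m-1}\frac1{2m-k}\Big)R_{\rm co}\le(1+\ln2)R_{\rm co}.$$
Apply (8), or (5) if $m=1$. $\blacksquare$

**Remark 1.** The bound $R_{\rm G}$ depends only on joint entropies of the demands and side information. Such entropies do not determine $R^*$ [3, Thm. 4]. For mutually independent side information, Theorem 1 shows that they determine it within a factor of four.

## IV. Converse Bounds

We first evaluate the clique-entropy converse of [1]. We then give a converse that detects non-linear structure, for use in Section V.

For $x$ in the support of $P$, define
$$P_\pi(x)\triangleq\prod_{k=1}^KP\big(f_{\pi(k)}(x)\mid s_{\pi(k)}(x),z_{\pi([k-1])}(x)\big).$$
Then $\mathbb E[-\log P_\pi(X)]=R_\pi$. Let $\sigma^2\triangleq\sum_\pi\mathrm{Var}(\log P_\pi(X))$.

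**Theorem 2 (Single-letter clique entropy).** *For every NFCB instance and every $n\ge1$,*
$$nR_{\rm G}\le H_\omega\big(G_{\rm B}^{(n)},X^n\big)\le nR_{\rm G}+\sigma\sqrt n+\log K!.$$
*Consequently, $\lim_{n\to\infty}\frac1nH_\omega(G_{\rm B}^{(n)},X^n)=R_{\rm G}$.*

By the smoothing lemma [1, Lem. 1], the vanishing-error clique converse has the same value. The upper bound in Theorem 2 rests on a Kraft-type inequality.

**Lemma 5.** *Every clique $\mathcal C$ of $G_{\rm B}$ satisfies $\sum_{x\in\mathcal C}\min_\pi P_\pi(x)\le K!$.*

*Proof of Lemma 5.* Let $\mu$ be the uniform law on $\mathcal C$, and define
$$Q_\pi(x)=\prod_{k=1}^K\mu\big(s_{\pi(k)}(x)\mid z_{\pi([k-1])}(x)\big).$$
Consider drawing $S_{\pi(1)},f_{\pi(1)},S_{\pi(2)},\dots$ in turn, using the conditionals of $\mu$ for side information and those of $P$ for demands. This process outputs $z_{[K]}(x)$ with probability $P_\pi(x)Q_\pi(x)$. Distinct vertices of $\mathcal C$ have distinct values of $z_{[K]}$, so
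$$\sum_{x\in\mathcal C}P_\pi(x)Q_\pi(x)\le1.\tag{9}$$

Fix $x\in\mathcal C$ and $A\subsetneq[K]$. If $\tilde x\in\mathcal C$ and $z_A(\tilde x)=z_A(x)$, then $s_i(\tilde x)=s_i(x)$ for some $i\notin A$. This is trivial when $\tilde x=x$. Otherwise, the user witnessing the edge has different demands at $x$ and $\tilde x$, so it lies outside $A$. Therefore
$$\sum_{i\notin A}\mu\big(s_i(x)\mid z_A(x)\big)\ge1.$$

Write $\sum_\pi Q_\pi(x)$ as nested sums over $\pi(1),\dots,\pi(K)$, and apply this inequality from the innermost sum outward. We get $\sum_\pi Q_\pi(x)\ge1$, and hence $\min_\pi P_\pi(x)\le\sum_\pi P_\pi(x)Q_\pi(x)$. Summing over $x$ and using (9) completes the proof. $\blacksquare$

*Proof of Theorem 2.* Replacing $X$ by $X^n$ multiplies each $R_\pi$ and $\sigma^2$ by $n$. It therefore suffices to treat $n=1$.

Let $W'$ be a random clique containing $X$. Jensen's inequality and Lemma 5 give
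$$\mathbb E\log\frac{\min_\pi P_\pi(X)}{P(X\mid W')}\le\log K!.$$
Hence
$$\begin{aligned}
H(X\mid W')-\log K!&\le\mathbb E\max_\pi\big(-\log P_\pi(X)\big)\\
&\le R_{\rm G}+\mathbb E\Big[\sum_\pi\big(\log P_\pi(X)+R_\pi\big)^2\Big]^{1/2}\le R_{\rm G}+\sigma.
\end{aligned}$$

For the lower bound, relabel the users so that the identity permutation attains $R_{\rm G}$. Apply Lemma 1 to $Y=X$, with the pairs $(Z_{[i-1]},S_i)$ for $i\in[K]$ and the further pair $(Z_{[K]},X)$. By the chain rule,
$$I(X;T_{[K+1]})\le\sum_{i=1}^KH(S_i\mid Z_{[i-1]})+H(X\mid Z_{[K]})=H(X)-R_{\rm G}.$$

Let $W'$ be the set of vertices $x$ such that $T_i(z_{[i-1]}(x))=s_i(x)$ for all $i\in[K]$ and $T_{K+1}(z_{[K]}(x))=x$. This set contains $X$.

Two distinct members of $W'$ have different values of $z_{[K]}$, because of $T_{K+1}$. At the first index $i$ where these values differ, $T_i$ forces the side information to agree, so the demands differ. Thus $W'$ is a clique, and $H(X\mid W')\ge H(X\mid T_{[K+1]})\ge R_{\rm G}$. $\blacksquare$

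Regularized clique entropy therefore cannot certify any rate above $R_{\rm G}$. To go beyond it, we bound the probability that all users guess their demands without a message.

**Lemma 6 (Guessing converse).** *Suppose that for every $n$ and all maps $g_1,\dots,g_K$,*
$$\mathbb P\big(g_i(S_i^n)=f_i^n\text{ for all }i\big)\le\rho^n.$$
*Then $R^*\ge\log(1/\rho)$.*

*Proof of Lemma 6.* Given a code, let $E$ be the event that all users decode correctly. Fixing a message value $y$ turns the decoders into guessing maps, so $\mathbb P(M_n=y,E)\le\rho^n$. Conditioned on $E$, each value of $M_n$ thus has probability at most $\rho^n/\mathbb P(E)$. Hence
$$H(M_n)\ge\mathbb P(E)\log\frac{\mathbb P(E)}{\rho^n}.$$
Divide by $n$ and use $\mathbb P(E)\to1$. $\blacksquare$

The next lemma combines a large cut with Lindsey's estimate for the inner product (see [19]). For a prime $p$ and an integer $L\ge1$, put $\delta\triangleq p^{1-L/4}$.

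**Lemma 7.** *Let $\mathcal P$ be a finite list of ordered pairs of distinct users, with repetitions allowed. For each $e=(i,j)$ in $\mathcal P$, give a vector $U_e$ to user $i$ and a vector $V_e$ to user $j$. Suppose all these vectors are independent and uniform on $\mathbb F_p^L$. Let $a_e\in\mathbb F_p$ be a function of the vectors of user $i$, and $b_e\in\mathbb F_p$ a function of those of user $j$. Then*
$$\mathbb P\big(a_e+b_e=\langle U_e,V_e\rangle\text{ for all }e\big)\le\Big(\frac{1+\delta}p\Big)^{|\mathcal P|}.$$

*Proof of Lemma 7.* Let $\zeta$ be a primitive complex $p$-th root of unity. The probability equals
$$p^{-|\mathcal P|}\sum_{\xi\in\mathbb F_p^{\mathcal P}}\mathbb E\,\zeta^{\sum_e\xi_e(\langle U_e,V_e\rangle-a_e-b_e)}.\tag{10}$$

Fix $\xi$ with $w$ nonzero entries. A uniformly random set of users separates each pair with probability $1/2$. So some set $A$ separates $w'\ge w/2$ of the pairs with $\xi_e\ne0$. Condition on all vectors other than those of these $w'$ pairs.

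Collect the remaining vectors held in $A$, each multiplied by its $\xi_e$, into $u$. Collect their partners into $v$. Then $u$ and $v$ are independent and uniform on $\mathbb F_p^{Lw'}$, and each $a_e$ or $b_e$ depends on only one of them. The conditional expectation in (10) therefore has the form $\mathbb E[\varphi(u)\chi(v)\zeta^{\langle u,v\rangle}]$ with $|\varphi|=|\chi|=1$.

By Cauchy–Schwarz and Parseval, its modulus is at most
$$\Big(\mathbb E_u\big|\mathbb E_v\,\chi(v)\zeta^{\langle u,v\rangle}\big|^2\Big)^{1/2}=p^{-Lw'/2}\le p^{-Lw/4}.$$
The sum over $\xi$ in (10) is thus at most $(1+(p-1)p^{-L/4})^{|\mathcal P|}\le(1+\delta)^{|\mathcal P|}$. $\blacksquare$

## V. Multiplicative Gap between the Optimal Rate and the Genie-Aided Bound

We now determine the worst-case value of $R^*/R_{\rm G}$. By (5), $R_{\rm G}=0$ forces $R^*=0$, so we consider only instances with $R_{\rm G}>0$.

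In both constructions, the demands of two users are linked by equations that require both users' side information to evaluate. The genie can exploit these equations, but a broadcast code gains almost nothing from them. The two-user matching problems of [3] link demands in a similar way.

**Theorem 3.** *For every $K\ge2$, the supremum of $R^*/R_{\rm G}$ over $K$-user instances with mutually independent side information is $c_K$. It is approached, as $q$ grows, by instances with $N=K$, $S_i=X_i$, and $X$ uniform on $\mathbb F_q^K$, whose demands are quadratic over the prime field.*

*Proof of Theorem 3.* Theorem 1 gives the upper bound. For the lower bound, fix a prime $p>K^2$ and an integer $L\ge1$.

*a) Datasets.* For each ordered pair $i\ne j$, take independent uniform vectors $U_{ij},V_{ij}\in\mathbb F_p^L$. Let
$$X_i=(U_{ij},V_{ji})_{j\ne i}.$$
Under an $\mathbb F_p$-linear identification, the $X_i$ are independent and uniform on $\mathbb F_q$, where $q=p^{2(K-1)L}$.

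*b) Demands.* Each $f_i$ is a polynomial over $\mathbb F_p$ of degree at most $K-2$, with its coefficient vector embedded linearly in $\mathbb F_q$. Write $f_i[t]$ for its value at $t$. The demands are defined by
$$f_i[j]+\lambda f_j[K+i]=\langle U_{ij},V_{ij}\rangle\qquad\text{for all }i\ne j.\tag{11}$$
This is a linear system of $K(K-1)$ equations in $K(K-1)$ coefficients.

At $\lambda=0$, the system splits into $K$ nonsingular Vandermonde systems. Its determinant is therefore a nonzero polynomial in $\lambda$ of degree at most $K(K-1)<p-1$. Fix a nonzero $\lambda$ that is not a root. Then (11) has a unique solution, which is linear in the inner products and hence quadratic in the data.

*c) Genie-aided bound.* Given $S_i$ and $Z_j$, the equations $(i,j)$ and $(j,i)$ reveal $f_i[j]$ and $f_i[K+j]$. The points $1,\dots,2K$ are distinct modulo $p$. So for $|A|=k$ and $i\notin A$, the pair $(S_i,Z_A)$ reveals $2k$ evaluations of $f_i$, and
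$$H(f_i\mid S_i,Z_A)\le(K-1-2k)^+\log p.$$
Summing over $k=0,\dots,K-1$ gives
$$R_{\rm G}\le\lfloor K^2/4\rfloor\log p.\tag{12}$$

*d) Optimal rate.* If all users guess their length-$n$ demands correctly, the guesses satisfy (11) at all $n$ times. In each such equation, the first term depends only on $S_i^n$ and the second only on $S_j^n$. Apply Lemma 7 with $n$ copies of every ordered pair, followed by Lemma 6. We obtain
$$R^*\ge K(K-1)\big(\log p-\log(1+\delta)\big).\tag{13}$$

As $L\to\infty$, we have $\delta\to0$. The ratio of the right sides of (13) and (12) then tends to $c_K$. $\blacksquare$

The next theorem shows that pairwise independence does not give a bounded factor.

**Theorem 4.** *For every $K\ge2$, the supremum of $R^*/R_{\rm G}$ over $K$-user instances with pairwise independent side information, with $N$ and $q$ unrestricted, is $K$.*

*Proof of Theorem 4.* The upper bound is (5), which holds for every $K$.

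For the lower bound, fix a prime $p$. For each $e=(i,j)$ with $i<j$, give user $i$ a pair $(U_e,U'_e)$ and user $j$ a pair $(V_e,V'_e)$, both in $\mathbb F_p^L\times\mathbb F_p$. The demands $f_1,\dots,f_K\in\mathbb F_p$ are additional datasets held by no user.

Let $\mathbb Q$ be the law under which all these variables are independent and uniform. The source law is $\mathbb Q$ conditioned on
$$f_i-f_j=\langle U_e,V_e\rangle+U'_e+V'_e\qquad\text{for all }e=(i,j).\tag{14}$$

Under $\mathbb Q$, given any value of $(S_i,S_j)$, the event (14) has probability $p^{-\binom K2}$. Indeed, the equation joining $i$ and $j$ contains the uniform variable $f_i-f_j$. Every other equation contains a scalar that is held by a third user and occurs in no other equation. Conditioning on (14) therefore leaves $(S_i,S_j)$ uniform, so the side information is pairwise independent.

By (14), $f_i$ is a function of $(S_i,Z_j)$ for every $j\ne i$. Hence $R_{\rm G}\le\log p$.

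Now fix guesses $\hat f_i^n=g_i(S_i^n)\in\mathbb F_p^n$. Let $E$ be the event that (14) holds at all $n$ times with $\hat f$ in place of $f$. Then
$$\begin{aligned}
\mathbb P\big(\hat f^n_{[K]}=f^n_{[K]}\big)&=p^{n\binom K2}\,\mathbb Q^{n}\big(E,\ \hat f^n_{[K]}=f^n_{[K]}\big)\\
&\overset{(a)}=p^{n\binom K2}p^{-nK}\,\mathbb Q^n(E)\overset{(b)}\le p^{-nK}(1+\delta)^{n\binom K2}.
\end{aligned}$$
Here $(a)$ holds because, under $\mathbb Q^n$, the demands are uniform and independent of all side information. Step $(b)$ is Lemma 7, applied after conditioning on the scalars $U'_e,V'_e$ at all times.

Lemma 6 now gives $R^*\ge K\log p-\binom K2\log(1+\delta)$. Letting $L\to\infty$ completes the proof. $\blacksquare$

By Theorem 2, Theorems 3 and 4 remain true when $R_{\rm G}$ is replaced by the regularized clique-entropy converse.

## VI. Examples

**Example 1 (Three users with almost no coding gain).** Over $\mathbb F_3$, take independent uniform vectors $U_{ij},V_{ij}$ of length $L$ for $(i,j)\in\{(1,2),(2,3),(3,1)\}$. User $i$ holds $U_{ij}$ and user $j$ holds $V_{ij}$. Define the demands by the nonsingular system
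$$f_i+f_j=\langle U_{ij},V_{ij}\rangle.$$
Once the genie reveals any $Z_j$, every other user knows its demand, so $R_{\rm G}\le1$ trit. Lemmas 6 and 7 give $R^*\ge3-3\log_3(1+3^{1-L/4})$ trits, which exceeds $2.98$ for $L=24$. Sending the three demands separately is almost optimal.

**Example 2 (Four and six users).** For small $K$, the averaging in Theorem 1 can be checked by hand. Assume mutually independent side information. For $K=4$, inequality (7) with sizes $(0,1,1,1,1)$ reads $4H_\kappa\le12\Psi_2$, giving $c_4=3$. For $K=6$, adding (7) for the sizes $(2,2,2)$ and $(0,1,1,2,2)$ gives $6H_\kappa\le20\Psi_3$, and hence $c_6=10/3$.

**Example 3 (The Boolean model of [1, Ex. 1]).** Let $X$ be uniform on $\mathbb F_2^3$, let $S_i=X_i$, and let
$$f_1=X_1\wedge X_2\wedge X_3,\qquad f_2=X_1\vee X_2\vee X_3,\qquad f_3=X_1\wedge(X_2\vee X_3).$$
The orders $123$, $132$, and $213$ give $R_\pi=\frac12h(\frac14)+\frac14$ bits. The other three give $\frac12h(\frac14)+\frac34$ bits. The normalized clique entropies reported in [1] are $1.417$ and $1.364$ bits for $n=1$ and $n=2$. By Theorem 2, this sequence converges to $\frac12h(\frac14)+\frac34\approx1.156$ bits.

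## VII. Conclusion

With mutually independent side information, the genie-aided bound determines the optimal NFCB rate within the factor $4-2/\lceil K/2\rceil$, for all demands and finite alphabets. No smaller factor holds over all such instances, and pairwise independence gives only the factor $K$. For every instance, the regularized clique-entropy converse coincides with the genie-aided bound.

Our extremal instances use non-linear demands and growing fields. We have not determined the best factor for linear demands, or for binary models with one bit per user. It also remains open whether the factor stays bounded when the datasets are independent and the side-information sets have limited overlap.
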